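\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\prob}{{\bf P}}
\newcommand{\e}{{\bf E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{Convergence or explosion: the critical order for online optimization\\ over the stationary distribution of linear SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online forward propagation algorithm of Wang and Sirignano fits the stationary statistics of a stochastic differential equation (SDE) while the SDE is being simulated. Their convergence theorems require a drift that is bounded in the parameter. We study Ornstein--Uhlenbeck models with the unbounded drift $B\theta-hx$ and determine exactly how fast the fitted statistics may grow. The critical growth order is $1$ if $hBB^\top$ is not symmetric, $2$ if it is symmetric and there are at least two parameters, and infinite otherwise. For coercive statistics of at most this order, the algorithm converges almost surely. Immediately above it, there are statistics for which the algorithm explodes in finite time with positive probability, for every learning rate and every initial condition. Thus an arbitrarily weak rotation in the drift makes the fitting of a second moment explosive, and the fitting of third moments can explode even for the standard planar Ornstein--Uhlenbeck process. The second instability is caused by the independent copy that removes the bias of the gradient estimate. We also find the exponential order of the explosion probability for small learning rates, and prove convergence for two modifications of the algorithm.
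\end{abstract}

\section{Introduction}

Let $X_t^\theta\in\R^d$ be the Ornstein--Uhlenbeck process
\begin{equation}\label{model}
dX_t^\theta=(B\theta-hX_t^\theta)\,dt+\sigma\,dW_t,
\end{equation}
where $\theta\in\R^\ell$, $B\in\R^{d\times\ell}$ and $h,\sigma\in\R^{d\times d}$. Denote its stationary distribution by $\pi_\theta$. Given a statistic $f:\R^d\to\R^N$ and a target $\beta\in\R^N$, the model is calibrated by minimizing
\begin{equation}\label{objective}
J(\theta)=\left|\e_{Y\sim\pi_\theta}f(Y)-\beta\right|^2 .
\end{equation}
Wang and Sirignano \cite{WS1} introduced the online forward propagation algorithm for problems of this type. For \eqref{model} it reads
\begin{equation}\label{algorithm}
\begin{aligned}
\dot\theta_t&=-2\alpha_t\,\tilde X_t^\top\nabla f(X_t)^\top\big(f(\bar X_t)-\beta\big),\\
d\tilde X_t&=(B-h\tilde X_t)\,dt,\qquad \tilde X_0=0,\\
dX_t&=(B\theta_t-hX_t)\,dt+\sigma\,dW_t,\\
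d\bar X_t&=(B\theta_t-h\bar X_t)\,dt+\sigma\,d\bar W_t .
\end{aligned}
\end{equation}
Here $\alpha_t$ is the learning rate and $\tilde X_t$ tracks the derivative of the state with respect to the parameter. The Brownian motions $W$ and $\bar W$ are independent, so that for frozen $\theta$ the stationary mean of the update is $-\alpha_t\nabla J(\theta)$.

\subsection{Existing Convergence Results}

In \cite{WS1} it is proved that $\nabla J(\theta_t)\to0$ almost surely for the drift $g(\theta)-h(\theta)x$ and smooth statistics of any polynomial growth. The matrix $h(\theta)$ is symmetric and uniformly positive definite, and $g$ and $h$ are bounded. The sequel \cite{WS2} treats nonlinear dissipative drifts $\mu(x,\theta)$, with $\mu(0,\theta)$ bounded and $f$ Lipschitz.

Neither theorem covers the drift $\theta-x$, which is used in the first numerical experiments of \cite{WS1}. One might expect the boundedness assumptions to be technical. The models \eqref{model} are translates of one another, so they all mix at the same rate. The process $\tilde X_t$ is deterministic and bounded. If $J$ is coercive, its gradient flow is bounded, and there is no time discretization to destabilize it.

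We therefore ask: \emph{for which linear models, and up to which growth order of the statistic, is the algorithm guaranteed to converge?}

\subsection{The Algorithm as a Mechanical System}\label{mechanics}

The following informal picture explains the answer. Write $X_t=m_t+\xi_t$ and $\bar X_t=m_t+\bar\xi_t$, where $\xi$ and $\bar\xi$ solve \eqref{model} with $\theta=0$. When $B=I$, eliminating $\theta$ gives
\[
\ddot m+h\dot m=-\alpha_t\tilde X_t^\top G,\qquad G=2\nabla f(m+\xi)^\top\big(f(m+\bar\xi)-\beta\big).
\]
This describes a particle with friction $h$, inverse mass $\alpha_t\tilde X_t^\top$ and force $-G$. Suppose that $f$ grows like $|x|^k$ with $k>1$. At a large amplitude $\rho$, the particle moves on the time scale $\alpha_t^{-1/2}\rho^{1-k}$. However small $\alpha_t$ is, at sufficiently large amplitudes the parameter is the fast variable, the noise is almost frozen, and friction is negligible.

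The particle can then gain energy in two ways. If $h$ is not symmetric, neither is the mass, and the amplitude can be multiplied by a fixed factor in each oscillation. This gives explosion for $k>1$. If $h$ is symmetric, the leading order is conservative. However, $G$ is not a gradient in $m$, because $\xi\ne\bar\xi$. Its curl can add a fixed amount to the amplitude in each oscillation. The total duration of the oscillations is then comparable to $\sum_j j^{1-k}$, which is finite for $k>2$. In one dimension there is no curl.

\subsection{Contributions of this Paper}

Theorem \ref{main} shows that these two mechanisms give the exact thresholds for every model \eqref{model}. The critical order is $1$, $2$ or $\infty$, and is determined by $\ell$ and the symmetry of $hBB^\top$. Convergence holds at the critical order itself, with no projection and no assumption that $\theta_t$ stays bounded. When $B=I$ and $\sigma$ is scalar, the theorem says that all statistics of order two can be fitted with probability one if and only if the model is reversible.

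Theorem \ref{rare} shows that multiplying the learning rate by a small $\varepsilon$ reduces the probability of failure to $\exp(-c\varepsilon^{-1/(k-1)})$, and that the power of $\varepsilon$ is sharp. The explosions are therefore easy to miss in simulations. Theorem \ref{repair} gives two ways to remove them.

The main difficulty is the second mechanism. For a cubic statistic, the leading potential is even, and so is the leading non-conservative force. Such a force does no work around a circular orbit. We use a figure-eight orbit instead, and deduce its stability under growth from the conservation of phase volume.

\subsection{Literature Review}

The closest works are \cite{WS1,WS2}, which build on the continuous-time stochastic gradient descent of \cite{SS}. Related forward-sensitivity algorithms are analyzed for interacting particles in \cite{SKP} and for recurrent networks in \cite{LSS,MO}. Coupled optimization and sampling dynamics are studied in \cite{ZA} under a joint monotonicity condition. That paper also observes that separate dissipativity of the two parts does not give joint contractivity.

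Instability at large gain is familiar in adaptive control \cite{RVAS} and in feedback optimization \cite{HBHD}. For the latter, \cite{BD} gives a sufficient condition for stability at every gain. Our problem differs in that the learning rate vanishes and the instability is started by the algorithm's own noise. Noise can cause explosion in specially constructed planar SDEs \cite{Sch}. Rare events also destabilize Euler schemes with superlinear coefficients \cite{HJK1}, and the taming in Theorem \ref{repair} is borrowed from \cite{HJK2}. We know of no earlier explosion result or critical order for \eqref{algorithm}.

Several of our tools are classical. The Poisson equation argument follows \cite{BMP,SS,WS1}, and our energy is a variant of the one for the heavy ball with friction \cite{AGR}. The two mechanisms are known in mechanics as flutter \cite{Kir} and motion under curl forces \cite{BS}. We also use Birkhoff's normal form \cite{SM} and Poincar\'e's method for continuing periodic orbits from a resonant torus \cite{AKN}.

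\subsection{Organization of Paper}

Section \ref{results} states the results. Section \ref{convergence} proves convergence and Section \ref{explosion} proves explosion. Section \ref{examples} gives examples. The figure-eight orbit is constructed in Appendix \ref{eight}.

\section{Main Result}\label{results}

Write $\jb{x}=(1+|x|^2)^{1/2}$. The letters $c$ and $C$ denote positive constants that may change from line to line. The initial values $\theta_0,X_0,\bar X_0$ are deterministic and arbitrary.

\begin{assumption}\label{condition}
\begin{itemize}
\item[(1)] The eigenvalues of $h$ have positive real parts, $B$ has rank $\ell$, and $\sigma$ is invertible.
\item[(2)] The learning rate is positive, $C^1$ and nonincreasing on $[0,\infty)$. It satisfies $\int_0^\infty\alpha_t\,dt=\infty$ and $\alpha_t=O(t^{-\gamma})$ for some $\gamma>1/2$.
\item[(3)] The statistic $f$ has \emph{order} $k$ for some real $k\ge1$. This means that $f$ is smooth and
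\[
|\nabla^jf(x)|\le C_j\jb{x}^{k-\min(j,2)}\quad(j\ge0),\qquad x\cdot\nabla|f|^2(x)\ge c|x|^{2k}-C .
\]
\end{itemize}
\end{assumption}

For example, a polynomial map of degree $k$ has order $k$ if its leading homogeneous part vanishes only at the origin. This includes the vector of all monomials of degree at most $k$.

The system \eqref{algorithm} has a unique solution up to an explosion time $T\in(0,\infty]$. If $T<\infty$, then $\theta_t$ is unbounded as $t\uparrow T$. Define the event
\[
\mathcal C=\Big\{T=\infty,\ \ \sup_t|\theta_t|<\infty,\ \ J(\theta_t)\text{ converges},\ \ \nabla J(\theta_t)\to0\Big\}.
\]
We call $f$ \emph{explosive} if there is a $t_*>0$ such that
\[
\prob(t_1<T<t_2)>0\qquad\text{whenever } t_*\le t_1<t_2,
\]
for every target, every initial condition and every learning rate satisfying (2). Finally, set
\begin{equation}\label{critical}
k^*=\begin{cases}
1&\text{if $hBB^\top$ is not symmetric},\\
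2&\text{if $hBB^\top$ is symmetric and $\ell\ge2$},\\
\infty&\text{if $hBB^\top$ is symmetric and $\ell=1$}.
\end{cases}
\end{equation}

\begin{theorem}\label{main}
Let Assumption \ref{condition} hold.
\begin{itemize}
\item[(i)] If $k\le k^*$, then $\prob(\mathcal C)=1$.
\item[(ii)] If $k^*<\infty$, there are explosive statistics of orders arbitrarily close to $k^*$. There is also an explosive statistic of order $k^*+1$ which is a homogeneous polynomial map.
\end{itemize}
\end{theorem}

\begin{theorem}\label{rare}
Let Assumption \ref{condition} hold with $k>1$, and run \eqref{algorithm} with learning rate $\varepsilon\alpha_t$. For all small $\varepsilon>0$,
\begin{equation}\label{upper}
\prob(\mathcal C^c)\le\exp\big(-c\,\varepsilon^{-1/(k-1)}\big).
\end{equation}
For the polynomial statistics constructed in Theorem \ref{main}(ii), we also have
\begin{equation}\label{lower}
\prob(T<\infty)\ge\exp\big(-C\varepsilon^{-1/(k-1)}\big).
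\end{equation}
\end{theorem}

\begin{theorem}\label{repair}
Let Assumption \ref{condition} hold, with any $k\ge1$. Then $\prob(\mathcal C)=1$ in each of the following cases.
\begin{itemize}
\item[(i)] The matrix $hBB^\top$ is symmetric and the update is symmetrized:
\[
\dot\theta_t=-\alpha_t\tilde X_t^\top\Big[\nabla f(X_t)^\top\big(f(\bar X_t)-\beta\big)+\nabla f(\bar X_t)^\top\big(f(X_t)-\beta\big)\Big].
\]
\item[(ii)] The update $\dot\theta_t=-\alpha_tH_t$ in \eqref{algorithm} is replaced by the tamed update $\dot\theta_t=-\alpha_tH_t/(1+\alpha_t|H_t|)$.
\end{itemize}
\end{theorem}

\section{Proof of Convergence}\label{convergence}

We first rewrite the algorithm as a random ordinary differential equation. Put
\[
K=h^{-1}B,\qquad K_t=\tilde X_t=(I-e^{-ht})K.
\]
The matrices $K$ and $K_t$, $t>0$, are injective. Let $\zeta=(\xi,\bar\xi)$ solve
\[
d\xi=-h\xi\,dt+\sigma\,dW,\qquad d\bar\xi=-h\bar\xi\,dt+\sigma\,d\bar W,\qquad\zeta_0=(X_0,\bar X_0).
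\]
Let $\mathcal L$ be its generator, and let $\zeta_\infty$ have its stationary law. Then $X=m+\xi$ and $\bar X=m+\bar\xi$, where
\begin{equation}\label{ode}
\dot\theta=-\alpha_tK_t^\top G(m,\zeta_t),\qquad\dot m=B\theta-hm,\qquad m_0=0,
\end{equation}
and $G(m,\zeta)=2\nabla f(m+\xi)^\top(f(m+\bar\xi)-\beta)$. The lag $\Delta=m-K\theta$ satisfies
\begin{equation}\label{lag}
\dot\Delta=-h\Delta-K\dot\theta,\qquad K_t\theta=m-\Delta-e^{-ht}K\theta .
\end{equation}
Standard Gaussian estimates give, uniformly in $j\ge0$,
\begin{equation}\label{gauss}
\prob\Big(\sup_{j\le t\le j+1}\jb{\zeta_t}^2>x\Big)\le Ce^{-cx}.
\end{equation}
In particular, $|\zeta_t|=O(\sqrt{\log t})$ almost surely.

Set $F=|f-\beta|^2$ and $\Gamma=(1+|m|^2+|\zeta|^2)^{1/2}$. The statistic $f-\beta$ also has order $k$, and $F(x)\ge c|x|^{2k}-C$.

\begin{lemma}\label{bounds}
We have
\[
|G|\le C\Gamma^{2k-1},\qquad|G-\nabla F(m)|\le C|\zeta|\Gamma^{2k-2},\qquad m\cdot G\ge c\Gamma^{2k}-C\jb{\zeta}^{2k}.
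\]
Moreover, $\nabla J(\theta)=K^\top\e\, G(K\theta,\zeta_\infty)$, and $J(\theta)\to\infty$ as $|\theta|\to\infty$. All of this remains true if $G$ is symmetrized in $\xi$ and $\bar\xi$.
\end{lemma}

\begin{proof}
The first bound follows from Assumption \ref{condition}(3). Since $G(m,0)=\nabla F(m)$, it implies the second when $|\zeta|\ge\jb m/2$. When $|\zeta|\le\jb m/2$, we have $|\nabla_\zeta G|\le C\jb m^{2k-2}$ and use the mean value theorem. The third bound follows from the second by Young's inequality.

The law $\pi_\theta$ is that of $K\theta+\xi_\infty$, and $\xi_\infty,\bar\xi_\infty$ are independent. This gives the formula for $\nabla J$. Hence $\theta\cdot\nabla J(\theta)\ge c|\theta|^{2k}-C$, so $J$ is coercive. None of the estimates changes when $\xi$ and $\bar\xi$ are exchanged.
\end{proof}

Write $O^*(a_t)$ for a quantity that is $O(t^\eta a_t)$ as $t\to\infty$ for every $\eta>0$, with a possibly random constant. The next proposition reduces convergence to a weak growth bound.

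\begin{proposition}\label{slow}
For the original, symmetrized and tamed algorithms, $\mathcal C$ holds almost surely on the event $\{T=\infty,\ \theta_t=O^*(1)\}$.
\end{proposition}

\begin{proof}
On this event $m_t=O^*(1)$, so $\dot\theta_t=O^*(t^{-\gamma})$. By \eqref{lag}, $\Delta_t=O^*(t^{-\gamma})$. Thus, for all three algorithms and with the corresponding $G$,
\[
\dot\theta_t=-\alpha_tK^\top G(K\theta_t,\zeta_t)+O^*(t^{-2\gamma}).
\]
Define
\[
\Psi(\theta,\zeta)=\int_0^\infty\Big(\e\big[K^\top G(K\theta,\zeta_s)\,\big|\,\zeta_0=\zeta\big]-\nabla J(\theta)\Big)ds .
\]
Couple $\zeta_s$ to a stationary copy driven by the same noise. Their difference decays exponentially, as does the derivative of $\zeta_s$ with respect to its initial value. Hence the integrand and each of its derivatives are bounded by $e^{-cs}$ times a polynomial in $|\theta|+|\zeta|$. So $\Psi$ is smooth, its derivatives grow polynomially, and it solves the Poisson equation $\mathcal L\Psi=\nabla J(\theta)-K^\top G(K\theta,\zeta)$.

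Put $\hat\theta_t=\theta_t-\alpha_t\Psi(\theta_t,\zeta_t)$. Then $\hat\theta_t-\theta_t=O^*(t^{-\gamma})$, and It\^o's formula gives
\[
d\hat\theta_t=-\alpha_t\nabla J(\hat\theta_t)\,dt+O^*\big(t^{-2\gamma}+|\dot\alpha_t|\big)\,dt+O^*(t^{-\gamma})\,d(W_t,\bar W_t).
\]
Integration by parts shows that $\int_1^\infty t^\eta|\dot\alpha_t|\,dt<\infty$ for $\eta<\gamma$. Since $2\gamma>1$, the second term is absolutely integrable and the third has finite quadratic variation. Their integrals therefore converge almost surely on our event.

The same argument applied to $J(\hat\theta_t)$ shows that $J(\hat\theta_t)+\int_0^t\alpha_s|\nabla J(\hat\theta_s)|^2ds$ converges. Since $J\ge0$, both summands converge, and $\hat\theta_t$ is bounded by coercivity. In the time variable $\int_0^t\alpha_s\,ds$, the path $\hat\theta$ is the sum of a Lipschitz function and a convergent continuous function. In this variable $|\nabla J(\hat\theta)|^2$ is thus uniformly continuous and integrable on $[0,\infty)$, so it tends to zero. The conclusions pass from $\hat\theta$ to $\theta$.
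\end{proof}

\subsection{General Models}

For an arbitrary model, the solution is controlled as long as $a_t:=\alpha_t\Gamma_t^{2k-2}$ is small.

\begin{lemma}\label{smallgain}
There are constants $a_0,C>0$, independent of the learning rate, with the following property. If $t<T$ and $a_s\le a_0$ on $[t_0,t]$, then
\[
|\theta_t|+|m_t|\le C\Big(|\theta_{t_0}|+|m_{t_0}|+\sup_{t_0\le s\le t}\jb{\zeta_s}\Big).
\]
\end{lemma}

\begin{proof}
Let $\Xi$ be the positive definite solution of $\Xi h+h^\top\Xi=I$, and put $V=1+|\theta|^2+\Delta^\top\Xi\Delta$. Then $V\asymp1+|\theta|^2+|m|^2\asymp1+|m|^2+|\Delta|^2$. By \eqref{lag}, Lemma \ref{bounds} and $\jb\zeta\le\Gamma$,
\[
\dot V\le-ca_t\Gamma^2+Ca_t\jb\zeta^2-|\Delta|^2+Ca_t\Gamma\big(|\Delta|+e^{-ct}|\theta|\big).
\]
If $a_t\le a_0$ and $a_0$ is small, Young's inequality gives
\[
\dot V\le a_t\big(-cV+C\jb\zeta^2\big)+Ce^{-ct}V .
\]
Hence $V_t\exp(-C\int_{t_0}^te^{-cs}ds)$ decreases whenever it exceeds a fixed multiple of $\jb{\zeta_t}^2$.
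\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i) for $k=1$]
The system \eqref{ode} has linear growth, so $T=\infty$. Also $a_t=\alpha_t\le a_0$ for large $t$. Apply Lemma \ref{smallgain} and Proposition \ref{slow}.
\end{proof}

\begin{proof}[Proof of \eqref{upper}]
Suppose that $\varepsilon\alpha_s\jb{\zeta_s}^{2k-2}\le a_1$ for all $s$. Until $a_t=\varepsilon\alpha_t\Gamma_t^{2k-2}$ reaches $a_0$, Lemma \ref{smallgain} gives $\Gamma_t\le C\sup_{s\le t}\jb{\zeta_s}$. Since $\alpha$ is nonincreasing, $a_t\le Ca_1$ up to that time. If $a_1$ is small, the level $a_0$ is therefore never reached, $T=\infty$, and Proposition \ref{slow} applies. By \eqref{gauss}, the supposition fails with probability at most
\[
\sum_{j\ge0}C\exp\Big(-c\,\varepsilon^{-1/(k-1)}(1+j)^{\gamma/(k-1)}\Big).
\]
This implies \eqref{upper} for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{repair}(ii)]
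Here $|\dot\theta|\le1$, so $T=\infty$. By \eqref{lag}, both $\Delta_t$ and $K_t\theta_t-m_t$ are bounded. Lemma \ref{bounds} then shows that $\theta_t\cdot H_t=K_t\theta_t\cdot G>0$ whenever $|\theta_t|\ge C\jb{\zeta_t}$. Hence $|\theta_t|\le C\sup_{s\le t}\jb{\zeta_s}$, and Proposition \ref{slow} applies.
\end{proof}

\subsection{Symmetric Models}

Suppose that $hBB^\top=BB^\top h^\top$. Multiplying on the right by $B(B^\top B)^{-1}$ shows that $hB=BS$ for some $S\in\R^{\ell\times\ell}$. Then $BSB^\top=BS^\top B^\top$, so $S$ is symmetric. Its eigenvalues are eigenvalues of $h$, so they are positive. After an orthogonal change of $\theta$, we may take $S=\diag(s_1,\dots,s_\ell)$.

Now $m=Bz$, where $v:=\dot z=\theta-Sz$, and \eqref{ode} becomes
\begin{equation}\label{ball}
M_t(\dot v+Sv)=-\alpha_tg(z,\zeta_t),\qquad M_t=S(I-e^{-St})^{-1},\qquad g(z,\zeta)=B^\top G(Bz,\zeta).
\end{equation}
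The diagonal matrix $M_t$ decreases to $S$.

\begin{proposition}\label{energy}
Let $hBB^\top$ be symmetric, and consider the original or the symmetrized algorithm. Suppose that $k\le2$, or that $g(\cdot,\zeta)$ is a gradient for every $\zeta$. Then almost surely $T=\infty$ and $\theta_t=O^*(1)$.
\end{proposition}

\begin{proof}
Since $T>0$, it suffices to fix $t_0>0$ and work on $\{T>t_0\}$ and $[t_0,T)$. Let $\delta=\frac12\min_i s_i$. For a function $0\le\Phi(z,\zeta)\le C\Gamma^{2k}$ to be chosen, set
\[
\mathcal E_t=1+\tfrac12v^\top M_tv+\delta z^\top M_tv+\tfrac\delta2z^\top M_tSz+\alpha_t\Phi(z,\zeta_t).
\]
Each diagonal entry of $M_t$ multiplies a positive definite form in $(z_i,v_i)$. Therefore
\[
c(1+|v|^2+|z|^2)+\alpha_t\Phi\le\mathcal E\le C(|v|^2+\Gamma^{2k}),
\]
and the terms of $d\mathcal E$ containing $\dot M_t$ or $\dot\alpha_t$ are nonpositive. By \eqref{ball}, the drift of $\mathcal E$ is at most
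\[
-v^\top M_t(S-\delta I)v-\delta\alpha_t\,z\cdot g-\alpha_t\,v\cdot(g-\nabla_z\Phi)+\alpha_t\mathcal L\Phi .
\]
By Lemma \ref{bounds}, this is at most
\begin{equation}\label{drift}
-c|v|^2-c\alpha_t\Gamma^{2k}+C\alpha_t\jb\zeta^{2k}+\alpha_t|v|\,|g-\nabla_z\Phi|+\alpha_t\mathcal L\Phi .
\end{equation}

\emph{Case 1: $k\le2$.} Take $\Phi=F(Bz)$, so that $\mathcal E$ has no martingale part. Since $2k-2\le k$, we have $|g-\nabla_z\Phi|\le C|\zeta|\Gamma^k$. Thus
\[
\dot{\mathcal E}\le-c|v|^2-\alpha_t\big(c-C\alpha_t|\zeta_t|^2\big)\Gamma^{2k}+C\alpha_t\jb{\zeta_t}^{2k}.
\]
On a bounded time interval, the right side is at most a finite random multiple of $\mathcal E$. Hence $T=\infty$. Since $\alpha_t|\zeta_t|^2\to0$, eventually $\dot{\mathcal E}\le\alpha_t(-c\mathcal E+C\jb{\zeta_t}^{2k})$. It follows that $\mathcal E_t=O((\log t)^k)$.

\emph{Case 2: $k>2$ and $g$ is a gradient.} Take
\[
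\Phi(z,\zeta)=\int_0^1z\cdot g(sz,\zeta)\,ds+C_0\jb\zeta^{2k},
\]
so that $\nabla_z\Phi=g$. The integral equals $F(Bz)-F(0)+O(|\zeta|\Gamma^{2k-1})$. Hence $\Phi\asymp\Gamma^{2k}$ if $C_0$ is large. Assumption \ref{condition}(3) gives $|\nabla_\zeta\Phi|+|\nabla_\zeta^2\Phi|\le C\Gamma^{2k-1}$. In particular $|\mathcal L\Phi|\le C\jb\zeta\Gamma^{2k-1}$, and Young's inequality absorbs the last term of \eqref{drift}.

The quadratic variation of $\mathcal E$ grows at a rate of at most $C\alpha_t^2\Gamma^{4k-2}\le C\alpha_t\Gamma^{2k-2}\mathcal E$. For each integer $n\ge2$, the drift of $\mathcal E^n$ is therefore at most
\[
n\alpha_t\mathcal E^{n-1}\big(-c\mathcal E+C_n\jb\zeta^{2k}\big)\le C_n'\jb\zeta^{2kn}.
\]
Since $\int_{t_0}^\infty t^{-2}\jb{\zeta_t}^{2kn}dt<\infty$, the local martingale part of the nonnegative process $t^{-2}\mathcal E_t^n$ is pathwise bounded below. A continuous local martingale converges almost surely on the event that it is bounded below. Thus $t^{-2}\mathcal E_t^n$ is bounded on $[t_0,T)$. So $T=\infty$ and $\mathcal E_t=O(t^{2/n})$ for every $n$.

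In both cases, $\theta=v+Sz$ gives the claim.
\end{proof}

If $\ell=1$, every $g$ is a gradient. The symmetrized $g$ is the gradient in $z$ of $(f(Bz+\xi)-\beta)\cdot(f(Bz+\bar\xi)-\beta)$. Propositions \ref{slow} and \ref{energy} therefore complete the proofs of Theorems \ref{main}(i) and \ref{repair}(i).

\section{Proof of Explosion}\label{explosion}

We now regard \eqref{ode} as a deterministic equation with input $\zeta$. Let $\|\cdot\|_I$ be the H\"older norm of exponent $1/3$ on an interval $I$, including the supremum norm.

Fix $0<t_1<t_2$ and $\bar\beta>0$. A \emph{trap} consists of a point $\zeta^*\in\R^{2d}$, a number $r>0$, and an open set $\mathcal N\subset\R^\ell\times\R^d$ that meets $\R^\ell\times\ran B$, such that for solutions of \eqref{ode} that exist at time $t_1$,
\[
|\beta|\le\bar\beta,\quad(\theta_{t_1},m_{t_1})\in\mathcal N,\quad\|\zeta-\zeta^*\|_{[t_1,t_2]}<r\qquad\Longrightarrow\qquad T<t_2 .
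\]

\begin{lemma}\label{steer}
Suppose that a trap exists and $|\beta|<\bar\beta$. Then $\prob(t_1<T<t_2)>0$ for every initial condition. If $f$ is a homogeneous polynomial map of degree $k>1$, then \eqref{lower} also holds.
\end{lemma}

\begin{proof}
We first steer the solution into $\mathcal N$. Consider the linear map
\[
\vartheta\mapsto\int_0^{t_1}e^{-h(t_1-s)}B\vartheta_s\,ds .
\]
Its range on $C_c^\infty((0,t_1);\R^\ell)$ is a subspace of $\R^d$. By concentrating $\vartheta$ near a point, we see that this subspace contains $\ran(e^{-hs}B)$ for all $s\in[0,t_1]$. It therefore contains $\ran B$ and the image of every continuous path. Consequently there is a smooth path $\theta$, starting at $\theta_0$ and constant near time zero, for which the solution of $\dot m=B\theta-hm$, $m_0=0$, satisfies $(\theta_{t_1},m_{t_1})\in\mathcal N$.

Since $K_t^\top$ is onto for $t>0$, we can write $\dot\theta=-\alpha_tK_t^\top p_t$ with $p$ continuous. Replace $p$ by a uniformly close step function and recompute $(\theta,m)$. The endpoint remains in $\mathcal N$. The map $\nabla F$ is onto, because $F(x)-p\cdot x$ has a minimum for every $p$. Choose a step function $x_t$ with $\nabla F(x_t)=p_t$. The input $\zeta_t=(x_t-m_t,x_t-m_t)$ then produces this solution.

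Approximate the input in $L^1(0,t_1)$ by uniformly bounded smooth paths that start at $\zeta_0$ and equal $\zeta^*$ on $[t_1,t_2]$. By Gronwall's inequality, one such path $\zeta^\circ$ still leads to $\mathcal N$. By continuous dependence, there is an $r'>0$ such that $t_1<T<t_2$ for all data within $r'$ of $(\beta,\theta_0,\zeta^\circ)$, with inputs measured in $\|\cdot\|=\|\cdot\|_{[0,t_2]}$.

The process $\zeta^c=\zeta-\e\zeta$ is a centered Gaussian element of the separable space obtained by closing the smooth paths in this norm. Since $\sigma$ is invertible, every smooth $\omega$ with $\omega_0=0$ belongs to its Cameron--Martin space $\mathcal H$. The Cameron--Martin formula and symmetry give (see \cite{Bog})
\begin{equation}\label{cm}
\prob(\|\zeta^c-\omega\|<x)\ge e^{-|\omega|_{\mathcal H}^2/2}\,\prob(\|\zeta^c\|<x)>0,\qquad x>0.
\end{equation}
This proves the first claim.

For the second, let $(\theta,m)$ solve \eqref{ode} with learning rate $\varepsilon\alpha_t$, and put $s=\varepsilon^{1/(2k-2)}$. By homogeneity, $(s\theta,sm)$ solves \eqref{ode} with learning rate $\alpha_t$, target $s^k\beta$ and input $s\zeta$. Construct $\zeta^\circ$ and $r'$ for zero target and zero initial values. For small $s$, explosion then occurs whenever $\|s\zeta^c-\zeta^\circ\|<r'/2$. By \eqref{cm}, this has probability at least $\frac12\exp(-|\zeta^\circ|_{\mathcal H}^2/(2s^2))$.
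\end{proof}

It remains to construct traps. In both constructions we may decrease $t_2$, so that $\alpha_t/\alpha_{t_1}$ is as close to one as needed on $[t_1,t_2]$. A prime denotes differentiation with respect to the rescaled time $\sqrt{\alpha_{t_1}}\,(t-t_1)$.

\subsection{Non-symmetric Models}

Let $A=BK^\top$. Since $hAh^\top=hBB^\top$, the matrix $A$ is non-symmetric exactly when $k^*=1$.

\begin{lemma}\label{algebra}
If $A$ is not symmetric, there are $j\in\{1,2\}$, $P\in\R^{j\times d}$ and $Q\in\R^{j\times j}$ such that, with $\Lambda=PAP^\top$,
\begin{equation}\label{signs}
u^\top Qu>0>u^\top Q\Lambda u\qquad\text{for all }u\ne0.
\end{equation}
\end{lemma}

\begin{proof}
If $p^\top Ap<0$ for some $p$, take $P=p^\top$ and $Q=1$. Otherwise, choose $P$ with two rows so that $\Lambda=\Sigma+\Omega$, where $\Omega=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and $\Sigma$ is symmetric and positive semidefinite. Multiplying $P$ on the left by a matrix of determinant one does not change $\Omega$. In this way $\Sigma$ can be made scalar if it is invertible, and of norm at most $1/2$ if it is singular. In either case $u^\top\Omega\Lambda u\le-|u|^2/2$. Take $Q=\Omega+\eta I$ with $\eta>0$ small.
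\end{proof}

Fix any $P,Q$ satisfying \eqref{signs}. Then $\Lambda$ is invertible. The matrix $\Pi=I-AP^\top\Lambda^{-1}P$ satisfies $\Pi AP^\top=0$ and $|Px|+|\Pi x|\asymp|x|$. Consider the following statistics of order $k$:
\begin{equation}\label{flutterf}
f(x)=\big(1+|Px|^4+|\Pi x|^4\big)^{k/4}\quad(k>1),\qquad f(x)=\big(|Px|^2,|\Pi x|^2\big)\quad(k=2).
\end{equation}

\begin{proposition}\label{flutter}
For each statistic in \eqref{flutterf}, there is a $t_*$ such that a trap exists for all $t_*\le t_1<t_2$, all $\bar\beta$ and all learning rates.
\end{proposition}

\begin{proof}
Let $U(x)=(|Px|^4+|\Pi x|^4)^{k/2}$ and $R=|m|+|m'|^{1/k}$. Take $\zeta^*=0$ and $r=1$. Then $G=\nabla U(m)+O(\jb m^{2k-2})$, and
\[
m''=-\alpha_{t_1}^{-1/2}hm'-(\alpha_t/\alpha_{t_1})BK_t^\top G .
\]
Let $\delta>0$. Since $BK_t^\top\to A$ and $k<2k-1$, we can choose $t_*$ depending only on $\delta$, $f$ and the model, then decrease $t_2$, and then choose $R_0$, so that
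\begin{equation}\label{leading}
|m''+A\nabla U(m)|\le\delta R^{2k-1}\qquad\text{whenever }R\ge R_0 .
\end{equation}

Put $u=Pm$, $y=\Pi m$ and $\varrho=(|u|^4+|y|^4)^{1/4}$. Then
\[
\nabla U(m)=2k\varrho^{2k-4}\big(|u|^2P^\top u+|y|^2\Pi^\top y\big).
\]
With $\mu=\min(3,2k-1)>1$, we have $\varrho^{2k-4}|y|^3\le C|y|^\mu R^{2k-1-\mu}$.

Let $L=u^\top Qu'$, and put $\rho=L^{1/(k+1)}$ when $L>0$. For $\eta,\kappa\in(0,1]$ and large $\rho_0$, define the open set
\[
\mathcal O=\big\{(m,m'):\ L>\rho_0^{k+1},\ \ |y|<\eta\rho,\ \ |y'|<\kappa\eta\rho^k\big\}.
\]
On $\mathcal O$ we have $\rho\le CR$ and $R\asymp|u|+|u'|^{1/k}$. These constants, and those below, do not depend on $\eta,\kappa,\delta,\rho_0$. If $\rho_0$ is large, \eqref{leading} applies on $\mathcal O$ and yields
\[
\big|u''+2k\varrho^{2k-4}|u|^2\Lambda u\big|+|y''|\le C_1(\eta^\mu+\delta)R^{2k-1}.
\]
Also $\varrho^{2k-4}|u|^4=\varrho^{2k}-\varrho^{2k-4}|y|^4\ge|u|^{2k}-C\eta^\mu R^{2k}$. By \eqref{signs}, for small $\eta$ and $\delta$,
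\[
L'=u'^\top Qu'+u^\top Qu''\ge c\big(|u'|^2+|u|^{2k}\big)-C(\eta^\mu+\delta)R^{2k}\ge cR^{2k}.
\]
Hence, for some $c_1\in(0,1]$,
\[
\rho'\ge c_1\rho^k,\qquad(\rho^k)'\ge c_1R^{2k-1}.
\]

Take $\kappa=c_1$. Since $\mu>1$, we can choose $\eta$ and then $\delta$ so that $C_1(\eta^\mu+\delta)\le c_1^2\eta$. The three quantities $L$, $\eta\rho-|y|$ and $\kappa\eta\rho^k-|y'|$ are then nondecreasing in $\mathcal O$. So the solution cannot leave $\mathcal O$, and it explodes within rescaled time $\rho_0^{1-k}/(c_1(k-1))$. For large $\rho_0$, this happens before $t_2$.

Let $\mathcal N$ be the set of $(\theta,m)$ for which $(m,m')\in\mathcal O$. To see that it meets $\R^\ell\times\ran B$, take $u_0\ne0$ and $x_0=AP^\top\Lambda^{-1}u_0\in\ran B$. Then $Px_0=u_0$ and $\Pi x_0=0$. The state with $m=sx_0$ and $B\theta=\sqrt{\alpha_{t_1}}\,s^kx_0$ has $m'=s^kx_0+O(s)$. It lies in $\mathcal N$ for large $s$.
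\end{proof}

With Lemma \ref{steer}, this proves Theorem \ref{main}(ii) and \eqref{lower} when $k^*=1$.

\subsection{Symmetric Models with Several Parameters}

Now let $k^*=2$ and $k>2$. A linear change of the state variable, applied also to $f$, does not change $\theta_t$. We may therefore suppose that $Be_i=\sqrt{s_i}\,e_i$ for $i\le\ell$, where the $e_i$ are coordinate vectors. Equation \eqref{ball} becomes
\begin{equation}\label{diagonal}
\ddot m_i+s_i\dot m_i=-\alpha_t(1-e^{-s_it})\,G_i(m,\zeta_t),\qquad i\le\ell.
\end{equation}
Take
\begin{equation}\label{product}
f(x)=\big(\varphi(x_1,x_2),\psi(x_3,\dots,x_d)\big),
\end{equation}
where $\varphi$ and $\psi$ have order $k$, and $\psi$ is omitted if $d=2$. Since $k>2$, the statistic $f$ has order $k$. The equation for $q=(m_1,m_2)$ is closed, and it suffices to make $q$ explode.

Let $\varphi$ agree outside a ball with a map $\varphi_0$ that is positively homogeneous of degree $k$. Put $U=|\varphi_0|^2$ and $b=\min(1/3,k-2)$, and fix an integer $n>1+2/b$. We say that a periodic solution of $q''=-\nabla U(q)$ is a \emph{pumping orbit} if:
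\begin{itemize}
\item[(P1)] It has a point with $q_1=0$ and $q_1'>0$. It avoids the origin, unless $\varphi=\varphi_0$ is a polynomial map.
\item[(P2)] The eigenvalues $\lambda,\bar\lambda$ of its linearized return map at fixed energy satisfy $|\lambda|=1$ and $\lambda^j\ne1$ for $1\le j\le n$.
\item[(P3)] The integral $\oint\partial_2\varphi_0\cdot d\varphi_0$ over one period is nonzero.
\end{itemize}

We use Birkhoff's normal form in the following form \cite[\S23]{SM}. Suppose that a smooth area-preserving planar map has a fixed point whose eigenvalues satisfy (P2). Then there is a smooth area-preserving local coordinate $w\in\mathbb C$ in which the map is
\begin{equation}\label{birkhoff}
\mathcal T(w)=\lambda w\,e^{i\omega(|w|^2)}+O(|w|^n),
\end{equation}
where $\omega$ is a real polynomial and $\omega(0)=0$. The coordinate is built from finitely many Taylor coefficients and, locally, depends smoothly on parameters.

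\begin{proposition}\label{pump}
Suppose that a pumping orbit exists. Then for the statistic \eqref{product}, there is a $t_*$ such that a trap exists for all $t_*\le t_1<t_2$, all $\bar\beta$ and all learning rates.
\end{proposition}

\begin{proof}
Set $D_t=(\alpha_t/\alpha_{t_1})\diag(1-e^{-s_1t},1-e^{-s_2t})$ and $p=D_t^{-1}q'$. Keeping only the first two coordinates of $G$, $\xi$ and $\bar\xi$, we obtain from \eqref{diagonal}
\begin{equation}\label{true}
q'=D_tp,\qquad p'=-G(q,\zeta_t)+O(|p|).
\end{equation}
Throughout the proof, $\epsilon=1/\rho$. For $q$ near the orbit and bounded $\zeta,\beta$, Taylor's formula gives
\begin{equation}\label{expansion}
\rho^{1-2k}G(\rho q,\zeta)=\nabla U(q)+\epsilon\,G^1(q,\zeta)+O(\epsilon^2),
\end{equation}
where
\[
G^1=2(\nabla\partial_\xi\varphi_0)^\top\varphi_0+2\nabla\varphi_0^\top\,\partial_{\bar\xi}\varphi_0
\]
and $\partial_\xi$ is the derivative in direction $\xi$. By (P3), one of the choices $\zeta^*=(0,\pm e_2)$ gives $\oint G^1(q,\zeta^*)\cdot dq<0$. We fix that choice.

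\emph{Step 1: the return map with frozen coefficients.} Let $(D,\zeta)$ be constant, with $D$ diagonal, and lie in a small compact neighborhood $\mathcal K$ of $(I,\zeta^*)$. Consider
\begin{equation}\label{frozen}
q'=Dp,\qquad p'=-\nabla U(q)-G^1(q,\zeta).
\end{equation}
Let $E=\frac12p^\top Dp+U(q)$, and let $E_*$ be the energy of the pumping orbit. On the section $\{q_1=0,\ p_1>0\}$, use the coordinates
\[
\rho=(E/E_*)^{1/(2k)},\qquad(q_2/\rho,\ p_2/\rho^k).
\]
Dividing $(q,p)$ by the initial values of $(\rho,\rho^k)$, and speeding up time by $\rho^{k-1}$, replaces $G^1$ in \eqref{frozen} by $\epsilon G^1$.

At $\epsilon=0$, the return map after one circuit of the orbit preserves $\rho$ and is area-preserving in the other two coordinates. By (P2), its fixed point persists for $D$ near $I$, and its eigenvalue $\lambda=\lambda(D)$ still satisfies (P2). Let $w$ be the corresponding coordinate in \eqref{birkhoff}. By smooth dependence on $\epsilon$, the return map of \eqref{frozen} has the form
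\begin{equation}\label{return}
\rho^+=\rho+\nu(w,\epsilon),\qquad w^+=\mathcal T(w)+\epsilon\chi(w,\epsilon),
\end{equation}
where $\nu$ and $\chi$ are smooth in $(w,\epsilon,D,\zeta)$. Since $E'=-G^1\cdot q'$,
\[
\nu_0:=\nu(0,0)=-\frac1{2kE_*}\oint G^1\cdot dq,
\]
with the integral taken over the continued orbit. After shrinking $\mathcal K$, we have $\nu_0\ge\nu_*>0$ on $\mathcal K$. Write
\[
\chi(w,0)=c_0+c_1w+c_2\bar w+O(|w|^2).
\]

\emph{Step 2: growth forces transverse contraction.} The vector field \eqref{frozen} is divergence free. Its return map therefore preserves the flux measure
\[
q_1'\,dp_1\,dq_2\,dp_2=dE\,dq_2\,dp_2=\mathrm{const}\cdot\rho^{3k}\,d\rho\,d^2w .
\]
In \eqref{return}, $\partial\rho^+/\partial\rho=1+O(\epsilon^2)$ and $\partial w^+/\partial\rho=O(\epsilon^2)$. The Jacobian at $w=0$ is thus
\[
|\lambda+\epsilon c_1|^2+O(\epsilon^2)=1+2\epsilon\operatorname{Re}(c_1\bar\lambda)+O(\epsilon^2).
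\]
It must equal $(\rho/\rho^+)^{3k}=1-3k\nu_0\epsilon+O(\epsilon^2)$. Hence
\begin{equation}\label{contraction}
\operatorname{Re}(c_1\bar\lambda)=-\tfrac32k\nu_0 .
\end{equation}

\emph{Step 3: the actual equation.} The set $\mathcal K$ depends only on $\varphi_0$ and the orbit. Choose $t_*$ large and $r$ small, and then decrease $t_2$, so that $(D_t,\zeta_t)\in\mathcal K$ on $[t_1,t_2]$. At each crossing of the section, compute $(\rho,w)$ and the coefficients above with the current value of $(D_t,\zeta_t)$.

One circuit lasts $O(\epsilon^{k-1})$. During it, $D_t$ changes by $O(\epsilon^{k-1})$ and $\zeta_t$ by $O(\epsilon^{(k-1)/3})$. By \eqref{expansion}, the rescaled vector fields of \eqref{true} and \eqref{frozen} differ by
\[
O\big(\epsilon^2+\epsilon^{k-1}+\epsilon^{1+(k-1)/3}\big)=O(\epsilon^{1+b}).
\]
Gronwall's inequality and transversality give the same bound for the distance between their rescaled return points. Updating $D$ in the coordinates adds an error $O(\epsilon^{k-1})$. For small $|w|$ and $\epsilon$, successive crossings of \eqref{true} therefore satisfy
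\begin{align*}
\rho^+&=\rho+\nu_0+O(|w|+\epsilon^b),\\
w^+&=\mathcal T(w)+\epsilon(c_0+c_1w+c_2\bar w)+O(\epsilon|w|^2+\epsilon^{1+b}).
\end{align*}
All errors are uniform over the targets and inputs allowed in the trap.

To remove $c_0$ and $c_2$, define
\[
\hat w=w-\epsilon\Big(\frac{c_0}{1-\lambda}+\frac{c_2}{\bar\lambda-\lambda}\,\bar w\Big).
\]
From one crossing to the next, the two coefficients in this formula change by $O(\epsilon^b)$, and $\epsilon$ changes by $O(\epsilon^2)$. The derivative of $\mathcal T$ is multiplication by $\lambda$, up to $O(|w|^2)$. Substitution gives
\[
\hat w^+=\mathcal T(\hat w)+\epsilon c_1\hat w+O(\epsilon|\hat w|^2+\epsilon^{1+b}).
\]
By \eqref{birkhoff} and \eqref{contraction},
\begin{equation}\label{step}
|\hat w^+|\le\big(1-\tfrac32k\nu_0\epsilon\big)|\hat w|+C\big(|\hat w|^n+\epsilon|\hat w|^2+\epsilon^{1+b}\big).
\end{equation}

\emph{Step 4: infinitely many circuits in finite time.} Let $a=b/2$, so that $a<b$ and $na>1+a$. If $|\hat w|\le\epsilon^a$, then \eqref{step} gives
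\[
|\hat w^+|\le\epsilon^a\big(1-\tfrac32k\nu_0\epsilon+o(\epsilon)\big),\qquad\text{whereas}\qquad(\epsilon^+)^a=\epsilon^a\big(1-a\nu_0\epsilon+o(\epsilon)\big).
\]
Since $a<3k/2$, the inequality $|\hat w|\le\epsilon^a$ is preserved once $\rho$ is large, and $\rho^+\ge\rho+\nu_*/2$.

Fix a point shortly before the section on the continued orbit for $D=D_{t_1}$. Let $\mathcal N$ be the set of states for which $(q/\rho_0,p/\rho_0^k)$ is at distance less than $1/\rho_0$ from that point. It meets $\R^\ell\times\ran B$, because $\dot m_i=\sqrt{s_i}\,\theta_i-s_im_i$ there. A solution starting in $\mathcal N$ first crosses the section with $\rho=\rho_0+O(1)$ and $|\hat w|=O(\epsilon)\le\epsilon^a$. The total duration of all its circuits is at most
\[
C\sum_{j\ge0}(\rho_0+j\nu_*/2)^{1-k}\le C\rho_0^{2-k}.
\]
Since $k>2$, for large $\rho_0$ the solution explodes before $t_2$.
\end{proof}

\begin{lemma}\label{orbits}
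A pumping orbit exists in each of the following cases.
\begin{itemize}
\item[(i)] In polar coordinates, $\varphi_0=r^ke^{i(\phi+\sin\phi)}\in\mathbb C\cong\R^2$, where $k>2$ and $\sqrt{2k+2}$ is irrational, and $\varphi$ is obtained by smoothly cutting off $\varphi_0$ near the origin.
\item[(ii)] $\varphi(x,y)=\varphi_0(x,y)=\big(x^3/\sqrt6,\ y^3/\sqrt6,\ \sqrt\delta\,x^2y\big)$, where $\delta>0$ is sufficiently small.
\end{itemize}
\end{lemma}

\begin{proof}
In case (i), $U=r^{2k}$. The unit circle is an orbit with squared angular frequency $2k$. Small radial oscillations have squared frequency $U_{rr}(1)+3U_r(1)=2k(2k+2)$. So the eigenvalues are $\exp(\pm2\pi i\sqrt{2k+2})$, and (P2) holds. Since $\partial_r\varphi_0$ and $\partial_\phi\varphi_0$ are orthogonal,
\[
\oint\partial_2\varphi_0\cdot d\varphi_0=\int_0^{2\pi}\cos\phi\,(1+\cos\phi)^2\,d\phi=2\pi .
\]
Case (ii) is proved in Appendix \ref{eight}.
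\end{proof}

In \eqref{product}, take $\psi=\jb{\cdot}^k$ in case (i) and $\psi=(x_3^3,\dots,x_d^3)$ in case (ii). Proposition \ref{pump} and Lemma \ref{steer} then prove Theorem \ref{main}(ii) and \eqref{lower} when $k^*=2$. This completes the proofs of all three theorems.

\section{Examples}\label{examples}

\subsection{One-Dimensional Ornstein--Uhlenbeck Process}

For $dX^\theta_t=(\theta-X^\theta_t)\,dt+dW_t$ we have $k^*=\infty$. The algorithm converges almost surely for every nonconstant polynomial statistic. This covers $f(x)=x$ and $f(x)=x^2$, the first two examples in \cite[Section 4.1]{WS1}.

\subsection{A Rotating Drift}

Let $d=2$, $B=\sigma=I$ and $h=I+\omega\Omega$, with $\Omega$ as in Lemma \ref{algebra} and $\omega\in\R$. Take $f(x)=|x|^2$. For $\omega=0$ the algorithm converges almost surely. For $\omega\ne0$ we have $A=(I+\omega\Omega)/(1+\omega^2)$, and \eqref{signs} holds with $P=I$ and $Q=\omega\Omega+\frac12\omega^2I$. Then $\Pi=0$, so $f$ is explosive by Proposition \ref{flutter}. This includes the target $\beta=0$, for which
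\[
J(\theta)=\Big(1+\frac{|\theta|^2}{1+\omega^2}\Big)^2
\]
is strongly convex.

\subsection{Third Moments of a Reversible Process}

Let $d=2$, $B=h=\sigma=I$ and $f(x)=(x_1^3,\ x_2^3,\ \eta\,x_1^2x_2)$. For $\eta=0$, the algorithm splits into two one-dimensional problems and converges almost surely. For every sufficiently small $\eta>0$, the statistic is explosive. This follows from Lemma \ref{orbits}(ii), since multiplying $f$ by a constant only rescales the learning rate and the target. The symmetrized algorithm converges almost surely for every $\eta$.

\section{Conclusion}

For linear models with an unconstrained parameter, a vanishing learning rate does not guarantee that the parameter moves more slowly than the state. Almost sure convergence depends on the dynamics at large amplitude, where a non-symmetric drift or the independent copy can supply energy. This gives the three critical orders in \eqref{critical}. Symmetrizing the update removes the second source of energy without any additional simulation, and taming prevents explosion from both.

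The critical order concerns all statistics of a given growth. Particular statistics of higher order may still be safe, as the last example shows. We have not treated non-coercive statistics, or models in which $h$ or $\sigma$ is also trained.

\appendix

\section{Proof of Lemma \ref{orbits}(ii)}\label{eight}

Here $U=(x^6+y^6)/6+\delta x^4y^2$. Let $x(t)$ solve $\ddot x=-x^5$ with $x(0)=0$ and $\dot x(0)=1/\sqrt3$. It has amplitude one; denote its period by $4\tau$. The function $y(t)=\sqrt2\,x(2t)$ solves the same equation. For $\delta=0$, the pair $(x(t),y(t))$ is therefore a periodic orbit, shaped like a figure eight. We continue it to small $\delta>0$.

\emph{The return map.} Fix the total energy. On the section $\{x=0,\ \dot x>0\}$, use as local coordinates the energy $E=\dot y^2/2+y^6/6$ of the second oscillator and its time shift $\phi$ from an upward zero. The figure eight corresponds to a point $(E_0,0)$. Since $\dot E=-\delta x^4\frac d{dt}(y^2)$, the return map is
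\[
E^+=E-\delta\,\partial_\phi\mathcal M(E,\phi)+O(\delta^2),\qquad\phi^+=\phi+\Theta(E)+O(\delta),
\]
with smooth remainders. Here $\mathcal M$ is the integral of $x^4y^2$ along the unperturbed solution over one period of $x$. The function $\Theta$ is the period of $x$ minus twice the period of $y$.

Each period is proportional to the corresponding energy raised to the power $-1/3$. As the two energies have a fixed sum, $\Theta(E_0)=0$ and $\partial_E\Theta(E_0)>0$. The function
\[
\mathcal M(E_0,\phi)=\int_0^{4\tau}x(t)^4\,y(t+\phi)^2\,dt
\]
is even in $\phi$, so $\partial_\phi\mathcal M(E_0,0)=0$.

\emph{The sign of the second derivative.} The functions $x^4$ and $y^2$ are even, with periods $2\tau$ and $\tau$. Put $Z(t)=x(t)^4+x(\tau-t)^4$. Integration by parts and these symmetries give
\[
\partial_\phi^2\mathcal M(E_0,0)=-4\int_0^{\tau/2}\dot Z(t)\,\frac d{dt}\big(y(t)^2\big)\,dt .
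\]
The function $y^2$ is strictly increasing on $(0,\tau/2)$. We claim that $\dot Z<0$ there.

On $[0,\tau]$, the function $a=x^2$ increases from $0$ to $1$ and satisfies $\dot a^2=\frac43a(1-a^3)$. The substitution $\tilde a=(1-a)/(1+2a)$ exchanges $0$ and $1$, and
\[
d\tilde a=-\frac{3\,da}{(1+2a)^2},\qquad\tilde a(1-\tilde a^3)=\frac{9a(1-a^3)}{(1+2a)^4}.
\]
It thus changes the sign of $da/\sqrt{a(1-a^3)}$, which shows that $a(\tau-t)=\tilde a(t)$. Hence $Z=a^2+\tilde a^2$ and
\[
\frac{dZ}{da}=2a-\frac{6(1-a)}{(1+2a)^3}.
\]
This expression is strictly increasing on $[0,1]$. It vanishes at $a(\tau/2)$, because $Z(t)=Z(\tau-t)$. The claim follows, and so $\partial_\phi^2\mathcal M(E_0,0)>0$.

\emph{Conditions (P1) and (P2).} At $\delta=0$ and $(E_0,0)$, the map $(E,\phi)\mapsto(\delta^{-1}(E^+-E),\ \phi^+-\phi)$ has Jacobian determinant
\[
\varkappa=\partial_E\Theta(E_0)\,\partial_\phi^2\mathcal M(E_0,0)>0 .
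\]
The implicit function theorem gives a periodic orbit that converges to the figure eight as $\delta\to0$. It satisfies (P1). Its linearized return map $\mathcal R$ has determinant one, so
\[
2-\operatorname{tr}\mathcal R=\det(\mathcal R-I)=\varkappa\delta+O(\delta^2).
\]
For small $\delta>0$, the eigenvalues are therefore nonreal, of modulus one, and close to $1$. This gives (P2).

\emph{Condition (P3).} The first two components of $\varphi_0$ contribute exact differentials. Thus
\[
\oint\partial_2\varphi_0\cdot d\varphi_0=\delta\oint x^2\,d(x^2y)=-\frac\delta2\oint y\,d(x^4).
\]
On the unperturbed figure eight, $y$ and $\frac d{dt}(x^4)$ have the same sign. The last integral is therefore positive at $\delta=0$, and remains positive for small $\delta$. \qed

\end{document}
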